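# Reconstruction GNNs Recover the Spectrum: What Deleting a Vertex Reveals

Claude

*Autonomous unpublished manuscript*

## Abstract

A Reconstruction GNN runs a graph neural network (GNN) on each vertex-deleted subgraph of its input, without being told where the missing vertex was attached. In this work, we ask what can be learned about that vertex by comparing the result with the GNN's output on the intact graph. First, we show that the total numbers of walks in $G$ and in $G-v$ determine the number of closed walks at $v$ of every length. Hence, a Reconstruction GNN combined with its base GNN determines the spectrum, even when the base GNN is linear. This was known for the stronger GNNs that mark a vertex. Secondly, we characterize the rooted homomorphism counts that a deletion reveals: they are exactly those of patterns glued at the root from paths, cycles, and stars. Replacing the GNN by a complete isomorphism invariant adds only cliques. Finally, we show that marking keeps two advantages. Counting the triangles at a vertex by deletion takes $\Theta(n)$ layers, and marking distinguishes a pair of 70-vertex graphs that the combined model cannot.

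## 1 Introduction

The expressive power of GNNs is that of the $1$-dimensional Weisfeiler-Leman algorithm ($1$-WL) [13, 19]. In particular, they cannot count triangles or determine the spectrum. Cotta, Morris, and Ribeiro [3] proposed to run a GNN on the *cards* $G-v$ and pool the results, obtaining $(n-1)$-Reconstruction GNNs. They also suggested using this representation together with the original GNN's. We call the combination an *augmented* Reconstruction GNN.

Much of the later theory studies *marking* instead, where $v$ stays in the graph and receives a special color. Marking is well understood. It determines the spectrum [16], and its homomorphism counts are known exactly [21]. These results rely on the network knowing where $v$ is. After a deletion, it does not know this: a neighbor of $v$ that has lost an edge can look like a non-neighbor that never had one. Thus, we ask: *what do the GNN representations of $G$ and $G-v$ say about $v$?*

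**Contributions.** We first show that the two representations determine all walk and closed-walk counts at $v$ (Theorem 1). It follows that augmented Reconstruction GNNs determine the spectra of the graph, its complement, and all their cards (Theorem 2). Only total walk counts are used, so a linear GNN suffices. The recovery cannot be made local, since even the triangles at $v$ need linearly many layers (Proposition 1).

We then answer the question completely for homomorphism counts, both for GNNs and for most-expressive representations (Theorem 3). The two answers differ only by cliques on four or more vertices. Finally, we show that the augmented model counts cycles of length at most six (Proposition 2) and is strictly weaker than marking (Theorem 4).

Our positive results use the representation of the intact graph. We do not know whether the $1$-WL classes of the cards alone determine the spectrum. No result depends on the reconstruction conjecture or on the WL reconstruction conjecture of [3].

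### 1.1 Related work

**Subgraph GNNs.** Arvind, Köbler, and Verbitsky [1] show that the $1$-WL classes of the cards determine connectedness. Adding the class of $G$, we obtain the number of components and the whole spectrum. Rattan and Seppelt [16] obtain the spectrum, and finer spectral invariants, from marking. Zhang et al. [21] show that marking $v$ determines the homomorphism count of a rooted pattern exactly when the pattern minus its root is a forest. Theorem 3 is the counterpart for deletion. Deletion is one of the subgraph policies of [2], and it is at most as expressive as marking [15, 20]. Papp and Wattenhofer [15] separate the two from the viewpoint of a single vertex at depth two. Theorem 4 separates them for whole graphs and at every depth.

**Spectral reconstruction.** Tutte [18] reconstructed the characteristic polynomial from the deck. Hagos [9] needed only the characteristic polynomials of the cards and their complements, and Spier [17] needed fewer coefficients still. The last two works start from the cards' spectra and use an identity of Godsil and McKay [7] to solve for walk counts. A GNN does not know the spectrum of any card, so for us that identity has two unknowns. We show that it determines both. The argument is a finite-dimensional relative of the recovery of a Green's function from its phase on the real line, see [5].

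**Graphs with common cards.** Our negative results in Theorem 3 use vertices $u,v$ with $G-u\simeq G-v$, built in the manner of Harary and Palmer [10] and Godsil and Kocay [6]. Theorem 4 adapts an idea of Ivanov [11], who obtains graphs with many common cards from a gadget that permits only even permutations of its ports.

## 2 Preliminaries

**Notation and definitions.** Graphs are finite, simple, and undirected, and $n:=|V(G)|$. We write $|F|$ for the number of vertices of $F$, $+$ for disjoint union, $\overline G$ for the complement, and $\{\!\{\dots\}\!\}$ for a multiset. Two vertices are *similar* if an automorphism maps one to the other. Some data *determine* a quantity if any two inputs with the same data have the same value of that quantity.

**Reconstruction GNNs.** Let $\mathrm{WL}_L(G)$ be the multiset of colors after $L$ rounds of $1$-WL, starting from a constant coloring. Let $\mathrm{WL}(G)$ be the sequence of these multisets. GNNs with $L$ layers distinguish exactly the graphs that $\mathrm{WL}_L$ does [13, 19]. Hence, with a universal multiset function for pooling, augmented Reconstruction GNNs have the power of the *augmented deck*
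$$\big(\mathrm{WL}(G),\ \{\!\{\mathrm{WL}(G-v): v\in V(G)\}\!\}\big).$$
Marking GNNs have the power of $\{\!\{\mathrm{WL}(G,v):v\in V(G)\}\!\}$, where $v$ starts with its own color. This multiset determines the augmented deck [15, 20].

**Walks.** Let $A$ be the adjacency matrix of $G$ and $\phi_G(x):=\det(xI-A)$. The numbers of walks of length $t$ in total, starting at $v$, and closed at $v$ are
$$w_t(G):=\mathbf 1^{\top}A^t\mathbf 1,\qquad w_t(v):=e_v^{\top}A^t\mathbf 1,\qquad c_t(v):=e_v^{\top}A^te_v .$$
With $R:=(xI-A)^{-1}$, their generating functions in powers $x^{-t-1}$ are the rational functions
$$W_G:=\mathbf 1^{\top}R\,\mathbf 1,\qquad S_v:=e_v^{\top}R\,\mathbf 1,\qquad C_v:=e_v^{\top}R\,e_v=\phi_{G-v}/\phi_G .$$
The *linear GNN* that starts from $\mathbf 1$, applies $A$ in each layer, and sums over the vertices outputs the numbers $w_t(G)$. In particular, $\mathrm{WL}(G)$ determines $W_G$.

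**Rooted patterns.** For a connected graph $F$ with root $r$, let $h_F(G,v)$ be the number of homomorphisms $F\to G$ that send $r$ to $v$. The *petals* of $F$ are the rooted subgraphs induced by $r$ and one component of $F-r$. Thus, $h_F$ is the product of $h_P$ over the petals $P$ of $F$.

For a connected graph $Q$, let $\partial Q(G,v):=\hom(Q,G)-\hom(Q,G-v)$ be the number of homomorphisms whose image contains $v$. By inclusion–exclusion,
$$\partial Q=\sum_{S}(-1)^{|S|+1}\,h_{Q/S}. \tag{1}$$
Here $S$ ranges over the nonempty independent sets of $Q$. The graph $Q/S$ is obtained by merging $S$ into one vertex, which is the root, and merging parallel edges.

## 3 Spectral Reconstruction with GNNs

We start with a single card.

**Theorem 1 (One card reveals the walks at the deleted vertex).** *The functions $W_G$ and $W_{G-v}$ determine $w_t(v)$ and $c_t(v)$ for all $t\ge0$. Explicitly, let $z_1<\dots<z_{2p-1}$ be the zeros and poles of odd order of $W_G-W_{G-v}$, all of which are real. Then*
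$$C_v=\frac{(x-z_2)(x-z_4)\cdots(x-z_{2p-2})}{(x-z_1)(x-z_3)\cdots(x-z_{2p-1})},\qquad S_v^2=(W_G-W_{G-v})\,C_v .$$

The identity of Godsil and McKay reads $W_G-W_{G-v}=S_v^2/C_v$. Intuitively, the square does not affect which zeros and poles have odd order, and interlacing tells us which of those are poles of $C_v$. For example, for $G=K_3$ we have
$$W_G-W_{G-v}=\frac3{x-2}-\frac2{x-1}=\frac{x+1}{(x-1)(x-2)},\qquad\text{so}\qquad C_v=\frac{x-1}{(x+1)(x-2)}.$$
The eigenvalue $-1$ is a pole of neither walk function, and it appears as a zero of their difference. The proof works for every real symmetric matrix $A$, so it also covers edge and vertex weights.

Pooling over the cards gives the following result.

**Theorem 2 (Augmented Reconstruction GNNs determine the spectrum).** *Let $n\ge3$. The pair $\big(W_G,\{\!\{W_{G-v}:v\in V(G)\}\!\}\big)$ determines $\phi_G$, $\phi_{\overline G}$, the number of components of $G$, and the generalized polynomial deck*
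$$\{\!\{(\phi_{G-v},\phi_{\overline{G}-v}):v\in V(G)\}\!\}.$$
*Conversely, the generalized polynomial deck determines this pair.*

Hence, augmented Reconstruction GNNs determine all these invariants. With the linear base GNN, their power is exactly that of the generalized polynomial deck.

**How many layers are needed?** Theorem 1 reads a local quantity off the global behavior of two rational functions. This is unavoidable, even for nonlinear GNNs.

**Proposition 1 (Triangles need linear depth).** *$\mathrm{WL}_n(G)$ and $\mathrm{WL}_n(G-v)$ determine all $w_t(v)$ and $c_t(v)$. However, if $1\le L\le n/2-3$, there is an $n$-vertex graph $G$ of maximum degree two with vertices $u,v$ such that $\mathrm{WL}_L(G-u)=\mathrm{WL}_L(G-v)$, while $u$ lies in a triangle and $v$ does not.*

In contrast, a marking GNN counts the triangles at the marked vertex with two layers. See Appendix A for the proofs of this section.

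## 4 Expressive Power of Vertex Deletion

### 4.1 A single card

**What else does a deletion reveal?** Walks and closed walks at $v$ are homomorphisms from rooted paths and cycles. We show that there is only one other kind of petal.

**Definition 1 (Flower).** A connected rooted graph is a *flower* if each of its petals is a path rooted at an end, a cycle, or a star rooted at a leaf.

**Theorem 3 (Homomorphism expressivity of deletion).** *Let $F$ be a connected rooted graph.*

*i) $\mathrm{WL}(G)$ and $\mathrm{WL}(G-v)$ determine $h_F(G,v)$ if and only if $F$ is a flower.*

*ii) The isomorphism types of $G$ and $G-v$ determine $h_F(G,v)$ if and only if each petal of $F$ is a path rooted at an end, a cycle, a star rooted at a leaf, or a complete graph.*

Part ii) concerns the most-expressive card representations used by the Reconstruction Neural Networks of [3]. It says that, apart from cliques, a GNN already extracts every rooted homomorphism count that any representation could. In graph-theoretic terms, it lists the patterns whose counts agree at $u$ and $v$ whenever $G-u\simeq G-v$. See Appendix B for the proof.

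### 4.2 The whole deck

**Can augmented Reconstruction GNNs count cycles?** Summing over the cards yields patterns beyond flowers. The next result covers the 4-cycle and 6-cycle detection tasks studied empirically in [3].

**Proposition 2.** *For $3\le j\le6$, the augmented deck determines the number of $j$-cycles of $G$.*

**Is deletion as expressive as marking?** Theorem 3 separates the two for a single card. The gap survives pooling.

**Theorem 4 (Deletion is strictly weaker than marking).** *There are two connected graphs on 70 vertices that have the same augmented deck and are distinguished by marking GNNs.*

See Appendix C for both proofs.

## 5 Conclusions

We studied what a GNN learns from deleting a vertex when it also sees the intact graph. It learns the closed walks at that vertex, and hence the spectrum, although it needs linear depth to do so. Among rooted homomorphism counts it learns exactly those of flowers, and a stronger base network can add only cliques. These are statements about expressive power with exact arithmetic, and we make no claim about what training finds.

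## A More on spectral reconstruction

### A.1 Proof of Theorem 1

We start with the known identity and include its short proof.

**Lemma 1 (Godsil and McKay [7]).** $W_G-W_{G-v}=S_v^2/C_v$.

*Proof.* Let $R':=R-Re_ve_v^{\top}R/C_v$. Row and column $v$ of $R'$ vanish, and $(xI-A)R'$ agrees with $I$ outside row $v$. Hence, $R'$ is the matrix $(xI-A_{G-v})^{-1}$ padded with zeros. Summing its entries gives the claim. ∎

*Proof of Theorem 1.* By the spectral theorem,
$$C_v=\sum_{i=1}^{p}\frac{\alpha_i}{x-\theta_i},\qquad \theta_1<\dots<\theta_p,\quad \alpha_i>0,\quad \sum_i\alpha_i=1,$$
where the $\theta_i$ are the eigenvalues whose eigenspaces are not orthogonal to $e_v$. Between consecutive poles, $C_v$ runs from $+\infty$ to $-\infty$, so it has a zero there. Its numerator is monic of degree $p-1$. Hence, these are all its zeros, and they are simple. Thus, $C_v$ has $2p-1$ zeros and poles, all real and simple, which alternate starting with a pole.

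The function $S_v=x^{-1}+O(x^{-2})$ is nonzero, and $S_v^2$ has even order at every complex point. By Lemma 1, the points where $W_G-W_{G-v}$ has odd order are exactly the zeros and poles of $C_v$. This proves the formula for $C_v$. Lemma 1 then gives $S_v^2$, and the leading term $x^{-1}$ fixes the sign of $S_v$. ∎

### A.2 Proof of Theorem 2

*Proof.* By Theorem 1, we know $C_v$ for every card. The sum $\sum_vC_v=\operatorname{tr}R=\phi_G'/\phi_G$ determines the monic polynomial $\phi_G$, and then $\phi_{G-v}=C_v\phi_G$. The matrix determinant lemma gives
$$\phi_{\overline G}(x)=(-1)^n\,\phi_G(-x-1)\,\big(1+W_G(-x-1)\big). \tag{2}$$
Applying (2) to $G$ and to each card yields the polynomials of the complements.

Let $\xi$ be the positive unit Perron vector of the component containing $v$. The largest pole of $C_v$ is the spectral radius of that component, and its residue is $\xi_v^2$. These residues sum to one over each component. Hence, their total is the number of components.

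Conversely, Hagos [9] proved that for $n\ge3$ the generalized polynomial deck determines $(\phi_G,\phi_{\overline G})$, see also [17, Theorem 4]. By (2), it then determines $W_G$ and the multiset of the $W_{G-v}$. ∎

### A.3 Proof of Proposition 1

*Proof.* The color of a vertex $y$ after $n$ rounds determines $w_0(y),\dots,w_n(y)$. Since $w_{s+t}(G)=\sum_yw_s(y)w_t(y)$, the multiset $\mathrm{WL}_n(G)$ determines $w_0(G),\dots,w_{2n}(G)$. The difference of two walk functions of $n$-vertex graphs has a denominator of degree $2n$, so it is zero if it is $O(x^{-2n-1})$. Hence, $\mathrm{WL}_n(G)$ determines $W_G$. The same holds for the card, and Theorem 1 applies.

For the lower bound, let $P_m$ denote the $m$-vertex path and take $G:=P_{n-3}+K_3$. Let $u$ lie in the triangle, and let $v$ be the third vertex of the path. Then
$$G-u=P_2+P_{n-3},\qquad G-v=P_2+P_{n-6}+K_3 .$$
After $L$ rounds, the color of a path vertex depends only on its distances to the two ends, truncated at $L$. A triangle vertex has the color of the pair $\{L,L\}$. A path with at least $2L$ vertices has two vertices of type $\{i,L\}$ for each $i<L$, and its other vertices have type $\{L,L\}$. Since $n-6\ge2L$, the two cards have the same multiset of colors. ∎

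## B More on homomorphism expressivity

### B.1 The patterns that are determined

Since $h_F$ is a product over petals, it suffices to treat single petals. Paths and cycles are covered by Theorem 1, which also gives $\deg v$.

For a star with $j+1$ leaves, the count is $\sum_{y\in N(v)}(\deg y)^j$. Following Nash-Williams [14], we compare degree sequences. With $g(m):=\sum_{i=1}^m i^j$, we have
$$\sum_{y}g(\deg_G y)-\sum_{y\ne v}g(\deg_{G-v}y)=g(\deg_G v)+\sum_{y\in N(v)}(\deg_G y)^j .$$
Hence, $\mathrm{WL}(G)$ and $\mathrm{WL}(G-v)$ determine this count.

For complete graphs, (1) gives $h_{K_j}=\partial K_j/j$, which the isomorphism types of $G$ and $G-v$ determine. This proves the "if" direction of both parts of Theorem 3.

### B.2 Balanced patterns

**Definition 2.** Distinct vertices $u,v$ of $G$ form a *shift pair* if some isomorphism $G-v\to G-u$ sends $u$ to $v$. A rational linear combination $f$ of functions $h_F$ is *balanced* if $f(G,u)=f(G,v)$ for every shift pair.

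Every such $f$ that is determined by the isomorphism types of $G$ and $G-v$ is balanced. In particular, $\partial Q$ is balanced, and so is $h_F$ for every flower $F$. Linear combinations and products of balanced functions are balanced.

The following result reduces the problem to single petals.

**Lemma 2.** *If $h_F$ is balanced, then $h_P$ is balanced for every petal $P$ of $F$.*

*Proof.* Let $\mathcal P$ be the set of isomorphism types of one-petal rooted graphs with at most $|F|$ vertices. For $D\in\mathcal P$ and any rooted graph $K$, let $y_D(K)$ count the homomorphisms $D\to K$ that send the root, and no other vertex, to the root. Write $y(K):=(y_D(K))_{D\in\mathcal P}$.

We first claim that no nonzero polynomial vanishes on all vectors $y(K)$. These vectors are closed under addition, by gluing graphs at their roots. So it suffices to show that they span $\mathbb Q^{\mathcal P}$. Suppose that $\sum_Dc_Dy_D=0$, and choose $D_0$ with $c_{D_0}\ne0$ and $|D_0|$ maximal. Inclusion–exclusion over the spanning subgraphs $K$ of $D_0$ retains only the homomorphisms that cover every edge of $D_0$. For $|D|\le|D_0|$, these are isomorphisms. Thus, $c_{D_0}|\mathrm{Aut}(D_0)|=0$, a contradiction.

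Now fix a shift pair $u,v$ in $G$. Form $G^K$ by attaching one copy of $K$ by its root at $u$, and another at $v$. Then $u,v$ is a shift pair of $G^K$.

Classify the homomorphisms $P\to G^K$ by the set $X$ of vertices mapped outside $G$ and by their restriction to $P-X$. For a component $Z$ of $P[X]$, the neighbors of $Z$ outside $X$ must all map to $u$, or all map to $v$. In that case there are $y_D(K)$ ways to map $Z$, where $D$ consists of $Z$ and those neighbors merged into a root. Hence,
$$h_P(G^K,u)=\alpha_P(y(K)),\qquad h_P(G^K,v)=\beta_P(y(K))$$
for polynomials $\alpha_P,\beta_P$ with constant terms $h_P(G,u)$ and $h_P(G,v)$.

A variable $y_D$ with $|D|\ge|P|$ arises only when $X$ contains all non-root vertices. Thus, both polynomials equal $y_P$ plus a polynomial in the variables $y_D$ with $|D|<|P|$. In particular, they are irreducible.

Since $h_F$ is balanced, the claim gives $\prod_P\alpha_P=\prod_P\beta_P$, with products over the petals of $F$. By unique factorization, each $\alpha_P$ is a scalar multiple of some $\beta_{P'}$. Comparing the variables of largest size shows that $P'\simeq P$ and that the scalar is one. So $\alpha_P=\beta_P$, and their constant terms agree. ∎

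The next result is our tool for comparing coefficients. Let $Y$ be a connected graph with distinct vertices $a,b$. Call a component of $Y-b$ that does not contain $a$ a *branch*. For a set $\sigma$ of branches, let $Y_\sigma$ be obtained by replacing each edge $wb$ by $wa$, for $w$ in a branch of $\sigma$.

**Lemma 3.** *Let $f=\sum_Fc(F)h_F$ be balanced, where the sum is over isomorphism types of connected rooted graphs with at most $|Y|$ vertices. If $Y-a$ is connected, then*
$$\sum_\sigma c(Y_\sigma,a)\,|\mathrm{Aut}(Y_\sigma,a)|=\sum_\sigma c(Y_\sigma,b)\,|\mathrm{Aut}(Y_\sigma,b)| .$$

*Proof.* Take a left copy of $Y-a$, a middle copy of $Y$, and a right copy of $Y-b$. Identify the left $b$ with the middle $a$, and call the result $u$. Identify the middle $b$ with the right $a$, and call the result $v$. Denote this graph by $G_Y$. Each of its edges lies *over* one edge of $Y$.

Both $G_Y-v$ and $G_Y-u$ consist of a copy of $Y-a-b$ together with $Y-a$ and $Y-b$ glued at one vertex. That vertex is $u$ in the first graph and $v$ in the second. So $u,v$ is a shift pair, and the same holds in $G_{Y'}$ for every spanning subgraph $Y'$ of $Y$.

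By the shift isomorphism, $h_F(G_{Y'}-v,u)=h_F(G_{Y'}-u,v)$. We subtract these terms from the equation $f(G_{Y'},u)=f(G_{Y'},v)$ and apply inclusion–exclusion over $Y'$. This gives
$$\sum_Fc(F)\,s_u(F)=\sum_Fc(F)\,s_v(F).$$
Here $s_z(F)$ counts the homomorphisms $F\to G_Y$ that send the root to $z$, hit both $u$ and $v$, and use an edge over every edge of $Y$.

The image of such a homomorphism contains $u$, $v$, and a copy of every vertex of $Y-a-b$. As $|F|\le|Y|$, the map is injective and uses exactly one copy of each. Its image then induces at most one edge over each edge of $Y$. So the map is an isomorphism onto an induced subgraph with exactly one edge over each edge of $Y$.

It remains to list these subgraphs. Each component of $Y-a-b$ must lie within one copy. It is adjacent to $b$, since $Y-a$ is connected, so it is not in the right copy. If it is also adjacent to $a$, it is in the middle copy. Otherwise it is a branch, and it may lie in the left or the middle copy. If $\sigma$ is the set of branches in the left copy, the subgraph is $Y_\sigma$, with $u$ as $a$ and $v$ as $b$. Counting isomorphisms proves the claim. ∎

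### B.3 The shape of a balanced petal

**Lemma 4.** *Let $P$ be a petal with root $r$ such that $h_P$ is balanced. Then $P$ is a path rooted at an end, a cycle, a star rooted at a leaf, a complete graph, or one of the following.*

*a) A vertex-transitive, non-complete graph of degree $d\ge3$.*

*b) A double star: a tree with exactly two non-leaf vertices, of equal degree at least three. The root is a leaf.*

*c) A windmill: $j\ge2$ copies of a 2-connected vertex-transitive graph $B$, sharing one vertex $c\neq r$.*

*In cases b) and c), all vertices that are not cut vertices are similar.*

*Proof.* For $q\ne r$, let $P^q$ be obtained from $P$ by moving all components of $P-q$ that do not contain $r$ from $q$ to $r$. Apply Lemma 3 to $f=h_P$ with $Y=P$, $a=r$, and $b=q$. The left side is positive, so $(Y_\sigma,q)\simeq(P,r)$ for some $\sigma$. Since $P-r$ is connected, $\sigma$ contains every branch. Hence,
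$$(P^q,q)\simeq(P,r)\qquad\text{for all }q\ne r. \tag{3}$$

If $q$ is not a cut vertex, then $P^q=P$. So all such vertices are similar to $r$.

Let $B$ be the unique block containing $r$. In $P^q$, the vertex $q$ lies in a unique block, namely the block of $P$ through which $q$ is reached from $r$. By (3), every block is isomorphic to $B$. Taking $q\in B$ shows that $B$ is vertex-transitive. If $P=B$, then $P$ is complete, a cycle, or of type a).

Otherwise, $P$ has an end block, which contains a vertex similar to $r$. So $B$ contains exactly one cut vertex $c$. We distinguish two cases.

*Case $|B|\ge3$.* Let $B'\ne B$ be a block, and let $z$ be its vertex closest to $r$. For $q\in B'-z$, (3) shows that $B'$ contains exactly one cut vertex of $P^q$, and $z$ is one. Hence, no vertex of $B'-z-q$ is a cut vertex of $P$. There are at least two choices of $q$, so $z$ is the only cut vertex in $B'$. Thus, every block has exactly one cut vertex, and $P$ is of type c).

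*Case $B=K_2$.* Now $P$ is a tree, $r$ is a leaf, and its neighbor $c$ has some degree $\Delta\ge2$. Let $p$ be a non-leaf vertex and $q$ a child of $p$. In $P^q$, the only neighbor of $q$ is $p$, so $\deg p=\Delta$ by (3). If $\Delta=2$, then $P$ is a path.

Let $\Delta\ge3$. The neighbor of an end of a longest path has at most one non-leaf neighbor. All leaves are similar, so the same holds for $c$. If $c$ has none, then $P$ is a star. Otherwise, let $c'$ be its non-leaf neighbor, and let $q$ be a child of $c'$. By (3), $c'$ has at most one non-leaf neighbor in $P^q$, and $c$ is one. So every child of $c'$ other than $q$ is a leaf. Since $c'$ has at least two children and $q$ was arbitrary, $P$ is of type b). ∎

**Lemma 5.** *If $P$ is of type a), b), or c), then $h_P$ is not balanced.*

*Proof.* Suppose that it is, and let $N:=|P|-1$. In each case, we define a balanced function $g$.

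- In case a), let $g:=|P|\,h_P$.
- In case b), let $g:=(|P|-2)\,h_P+2h_{(P,c)}$, where $c$ is a non-leaf vertex. This is balanced because $(P,c)$ is a flower.
- In case c), let $g:=(|P|-1)\,h_P+(\partial B/|B|)^j$.

In cases a) and b), $g=\sum_{x\in V(P)}h_{(P,x)}$. In case c), (1) shows that $(\partial B/|B|)^j$ equals $h_{(P,c)}$ plus terms that have at most $N$ vertices and whose root is a cut vertex. Hence, in all cases, (1) gives
$$f:=g-\partial P=\sum_{|S|=2}h_{P/S}+\cdots,$$
where $S$ ranges over independent pairs. Every omitted term has fewer than $N$ vertices, or has $N$ vertices and a cut vertex as its root. The function $f$ is balanced.

Let $d$ be the minimum degree of $P$. We choose non-adjacent vertices $x,x'$ and a third vertex $b$ as in the table, where $\mu$ is the number of common neighbors of $x$ and $x'$. Let $Y:=P/\{x,x'\}$, with merged vertex $a$.

| Case | $x,x'$ | $b$ | $\mu$ | $\deg_Y b$ |
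|---|---|---|---|---|
| a), $d\ge3$ | at distance two | a common neighbor | $\le d$ | $d-1$ |
| b), $d=1$ | leaves with different neighbors | another leaf | $0$ | $1$ |
| c), $d\ge2$ | neighbors of $c$ in different blocks | any other vertex except $c$ | $1$ | $d$ |

In each case, $\deg_Yb<2d-\mu$. Moreover, $P-x-x'$ and $P-b$ are connected. In case b), this holds because we remove leaves, and in case c), because the blocks are 2-connected. In case a), a connected vertex-transitive graph of degree $d$ has connectivity at least $2(d+1)/3>2$ [8, Theorem 3.4.2].

Thus, $Y-a$ and $Y-b$ are connected, and there are no branches. The coefficient of $(Y,a)$ in $f$ is positive. By Lemma 3, so is that of $(Y,b)$. Since $b$ is not a cut vertex, $(Y,b)\simeq P/S$ for some independent pair $S$.

Merging a pair removes as many edges as the pair has common neighbors. So the pair $S$ has $\mu$ common neighbors, and the root of $P/S$ has degree at least $2d-\mu$. This contradicts $\deg_Yb<2d-\mu$. ∎

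### B.4 Proof of Theorem 3

*Proof.* The "if" directions were proved in Appendix B.1. If the isomorphism types of $G$ and $G-v$ determine $h_F$, then $h_F$ is balanced. Lemmas 2, 4, and 5 then give part ii).

For part i), it remains to exclude a petal $K_j$ with $j\ge4$. Let $m:=|F|$. Let $G$ be obtained from $K_m+K_m$ by adding a vertex $v$ adjacent to all others. Let $H$ be obtained in the same way from $K_{m,m}$ minus a perfect matching. The cards $G-v$ and $H-v$ are both $(m-1)$-regular on $2m$ vertices. Hence, $\mathrm{WL}(G-v)=\mathrm{WL}(H-v)$ and $\mathrm{WL}(G)=\mathrm{WL}(H)$. However, $h_F(G,v)>0$, while $h_F(H,v)=0$ because $H$ is 3-colorable. ∎

## C More on the whole deck

### C.1 Proof of Proposition 2

*Proof.* Call a connected graph $F$ *countable* if the augmented deck determines $\hom(F,G)$. Trees are countable, as $\mathrm{WL}(G)$ determines their homomorphism counts [4]. By Theorem 3, so is every graph that is a flower for some choice of root. This covers all connected graphs with at most five edges except two. These are the *bull*, a triangle with pendant edges at two different vertices, and the *diamond*, $K_4$ minus an edge.

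For a tree $T$, summing (1) over $v$ shows that the augmented deck determines
$$\sum_S(-1)^{|S|+1}\hom(T/S,G).$$
Let $T$ have six vertices, so each $T/S$ has at most five edges. A bull can arise only from $|S|=2$. A diamond arises only from three vertices at pairwise distance at least three. In particular, occurrences of the same graph have the same sign.

First, let $T$ consist of paths of lengths $3,1,1$ sharing an end. It has no such triple. Merging the end of a short leg with a vertex at distance three gives a bull. So the bull is countable.

Next, use paths of lengths $2,2,1$. Merging the three leaves gives a diamond, so the diamond is countable too.

The number of $j$-cycles is a fixed linear combination of the homomorphism counts of the loopless quotients of the $j$-cycle [12, Chapter 5]. For $j\le6$, such a quotient has at most five edges, or it is Eulerian with six edges. In the latter case, it is the 6-cycle or two triangles sharing a vertex, and both are flowers. ∎

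### C.2 Proof of Theorem 4

*Proof.* We build a frame with four *ports* $1,2,3,4$. For each of the twelve even permutations $\pi$ of the ports, add a path $y_0y_1y_2y_3$, and join $y_i$ to port $\pi(i)$ for $i=1,2,3$. Every even permutation of the ports extends to an automorphism of the frame.

Let $\Phi(B_1,B_2,B_3,B_4)$ be the graph in which port $i$ is replaced by the graph $B_i$, called a *module*. Each vertex of $B_i$ inherits the port's neighbors. Let $C$ be the 6-cycle, $T:=K_3+K_3$, $P:=P_5$, and $Q:=K_2+K_3$. Define
$$G:=\Phi(C,T,P,Q),\qquad H:=\Phi(T,C,P,Q).$$
These are connected graphs on the same set of $22+48=70$ vertices.

*The augmented decks agree.* Both $C$ and $T$ are 2-regular on six vertices. Take $C$ and $T$ as two classes, and all other vertices as singletons. This partition is equitable in both graphs, with the same parameters once the two classes are exchanged. Hence, $\mathrm{WL}(G)=\mathrm{WL}(H)$. The same argument gives $\mathrm{WL}(G-y)=\mathrm{WL}(H-y)$ for every $y$ outside $C$ and $T$.

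Every card of $C$ is $P$, and every card of $T$ is $Q$. Thus,
$$\begin{aligned}
y\in C:&\quad G-y\simeq\Phi(P,T,P,Q),&&H-y\simeq\Phi(T,P,P,Q),\\
y\in T:&\quad G-y\simeq\Phi(C,Q,P,Q),&&H-y\simeq\Phi(Q,C,P,Q).
\end{aligned}$$
In each line, the two graphs differ by a 3-cycle of the ports, so they are isomorphic.

*Marking distinguishes $G$ and $H$.* Each port has nine neighbors in the frame. So module vertices have degree at least ten, while all other vertices have degree at most eight. The vertices $y_0$ are the only ones of degree one. Hence, $1$-WL recognizes the module vertices and the position of each $y_i$ on its path.

Consequently, the color of a module vertex determines its color under $1$-WL run inside its module. The color of the end $y_0$ of the path for $\pi$ then determines the $1$-WL classes of the modules at ports $\pi(1),\pi(2),\pi(3)$, including any mark.

Mark a vertex of $C$ in $G$. The identity permutation yields the triple consisting of a marked $C$, an unmarked 2-regular module on six vertices, and $P$. Now $1$-WL distinguishes a marked $C$ from a marked $T$, and $P$ from $Q$. In $H$, this triple would therefore require $(\pi(1),\pi(2),\pi(3))=(2,1,3)$, which is an odd permutation. Hence, no marking of $H$ has the $1$-WL class of this marking of $G$. ∎
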